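# When are there exactly six degrees of separation? Sharp cost thresholds for link addition in the betweenness game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samoylenko et al. proposed that six degrees of separation arise because individuals buy links to raise their weighted betweenness centrality. They obtained six as an upper bound, for Nash equilibria with link cost $c$ below a constant times $N^{1/3}$, and for networks that start with a large hub. We study all large connected $N$-node networks that are stable against the addition of a single link. No hub is assumed, and paths of length $\ell$ have weight $\ell^{-\alpha}$, with $0<\alpha\le1$. If a link needs the consent of both endpoints, the largest possible diameter is *exactly six* for $21\le c\le N^{1/2-\varepsilon}$, and the exponent $1/2$ is optimal. Under the same rule, the largest possible mean distance tends to six for $N^{1/2}\ll c\ll N^{2/3}$. If one endpoint can impose a link, diameter at most six is guaranteed up to a cost of order $N^{2/3}$ and no further. More generally, diameter at most $6j$ is then guaranteed exactly up to order $N^{2j/(2j+1)}$. Under both rules, the largest diameter at cost $N^\beta$, for fixed $0<\beta<1$, is $3/(1-\beta)+O(1)$. The matching examples are shown to be stable against additions only.

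---

The letters that reached their target in the experiment of Travers and Milgram took about six steps to get there [1]. Random network models explain why such numbers are small, but they predict distances that grow with the population $N$, as $\log N$ [2] or $\log\log N$ [3].

Samoylenko et al. [4] offered an explanation in which $N$ drops out. Their agents pay $c$ per link and are rewarded for lying on short paths between others. They derived diameter at most six in two situations: at Nash equilibria, when these exist and $c$ is below a constant times $N^{1/3}$, and at the end of a link-adding process, when the initial network has a node of degree above a constant times $c$. The first result relies on agents who buy many links at once. The second assumes the hub that makes the world small. Neither shows that six is attained. Do decisions about single links suffice, from an arbitrary connected start? At what cost does the mechanism fail? Is six ever the exact answer?

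Related models reward brokerage [5,6] or betweenness under a budget [7]. Istrate and Bonchiş [8] characterized pairwise stable networks [9] for unweighted betweenness at vanishing cost, where the nontrivial component has diameter two. Avarikioti et al. [10] bounded shortest paths through a hub in a payment network game. In the distance-minimizing game of Fabrikant et al. [11], Demaine et al. [12] proved a bound $2^{O(1/\varepsilon)}$ on the price of anarchy at cost $N^{1-\varepsilon}$ by bounding the diameter. Alimi et al. [13] recently gave a lower bound linear in $1/\varepsilon$ for that game. We know of no earlier sharp cost threshold for six degrees of separation in the betweenness game.

Here we answer the three questions for single-link additions. Such decisions do suffice, up to thresholds that we locate, and six is the exact worst case over a wide range of costs once a link requires mutual consent.

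## Results

### The model and its two linking rules

All networks are simple, undirected and connected. Write $d(s,t)$ for distance, $\sigma_{st}$ for the number of shortest $s$–$t$ paths, and $\sigma_{st}(v)$ for the number of these passing through $v$. As in [4], the benefit of $v$ is

$$WBC(v)=\sum_{\{s,t\}\not\ni v}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(d(s,t)),\qquad f(\ell)=\ell^{-\alpha},$$

with $\alpha>0$ fixed. For a missing link $vu$, let $g(v,u)$ be the increase of $WBC(v)$ when the link is added. A network is

- *unilaterally stable* if $\max\{g(v,u),g(u,v)\}\le c$ for every missing link;
- *consent stable* if $\min\{g(v,u),g(u,v)\}\le c$ for every missing link.

The first rule is that of [4], where a link cannot be refused. Under the second, each endpoint pays $c$ and may refuse. Unilateral stability implies consent stability.

Adding profitable links one at a time, in any order and from any connected network, ends in a stable network. Every stable network is a possible outcome, since it can be the initial one. Connected Nash equilibria are unilaterally stable, and connected pairwise stable networks are consent stable, so the corresponding upper bounds apply to them too.

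Let $D_{\rm uni}$ and $D_{\rm con}$ be the largest diameters of stable $N$-node networks under the two rules. Let $\bar d_{\rm con}$ be the largest mean distance of a consent stable network. We write $x\ll y$ for $x/y\to0$ as $N\to\infty$.

### Mutual consent and the number six

**Theorem 1.** *Fix $0<\alpha\le1$.*

*(a) For every $\varepsilon>0$ and all large $N$,*
$$D_{\rm con}=6\qquad\text{whenever}\quad 21\le c\le N^{1/2-\varepsilon}.$$
*There is a constant $C$ such that $D_{\rm con}\ge7$ for large $N$ and $c\ge C\sqrt N$.*

*(b) If $1\ll c\ll N^{1/2}$, then $\bar d_{\rm con}\to5$. If $N^{1/2}\ll c\ll N^{2/3}$, then $\bar d_{\rm con}\to6$. If $c\gg N^{2/3}$, then $\liminf\bar d_{\rm con}\ge7$.*

Diameter six is attained by a sparse network: two hubs with $N-6$ common neighbors, and a path of two further nodes hanging from each hub. Each hub would profit from a link into the other's path, but is refused. The hard part of (a) is to exclude larger diameters in networks that have no hub.

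### Imposed links and multiples of six

**Theorem 2.** *Fix $0<\alpha\le1$ and an integer $j\ge1$, and put $c_j=N^{2j/(2j+1)}$. There are constants $\kappa,C>0$ such that, for large $N$:*

*(a) If $c\le\kappa c_j$, then $D_{\rm uni}\le6j$. If $c\ll c_j$, every unilaterally stable network has all but $o(N^2)$ pairs within distance $3j$.*

*(b) If $c\ge Cc_j$, some unilaterally stable network has diameter at least $6j+1$ and all but $o(N^2)$ pairs at distance $3j+1$.*

*(c) If $c\le\kappa\sqrt N$, then $D_{\rm uni}\le4$.*

Under the rule of [4], the threshold for diameter at most six is therefore of order $N^{2/3}$. The threshold for typical distance at most six is of order $N^{4/5}$. Part (c) shows that consent is what makes six exact in Theorem 1(a).

### The boundary of the ultra-small world

**Theorem 3.** *Fix $\alpha,\beta>0$ and let $c=N^\beta$. If $\beta<\min(1,2-\alpha)$, then for large $N$*
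$$\frac3{1-\beta}-4\ \le\ D_{\rm uni}\ \le\ D_{\rm con}\ \le\ \frac3{1-\beta}+13 .$$
*If $\beta\ge1$ or $\beta>2-\alpha$, both diameters tend to infinity.*

The coefficient 3 comes from two sources of profit. Let $L$ be a typical distance and $m_r$ an effective volume of balls of radius $r$, both defined below. Links that *shorten* paths force $m_rm_{L-2-r}\lesssim c$. Links that only *add shortest paths of the same length* force $m_{r+3}m_{L-2-r}\gtrsim N^2/c$. Volumes must therefore grow by a factor of order $(N/c)^2$ every three steps. Networks built from cliques of a suitable size grow at exactly this rate.

All proofs are in the Supplementary Information.

## Discussion and outlook

The mechanism proposed in [4] needs neither an initial hub nor the purchase of many links at once. For $\alpha\le1$, single-link decisions produce a diameter bounded independently of $N$ at every cost $N^\beta$ with fixed $\beta<1$, even when every link can be vetoed.

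Our exact values are worst cases over connected initial networks, for agents who evaluate their gains exactly. We do not claim that the extremal networks survive deletions or rewiring, and allowing such moves may lower the worst case. Also left open are the exact thresholds for the remaining diameters, the removal of $\varepsilon$ from Theorem 1(a), and the boundary $\beta=2-\alpha<1$.

---

# Supplementary Information

## I. Bounds under both linking rules

### Definitions and preliminaries

Pairs are ordered from now on. The node set is $V$, the link set is $E$, the maximum degree is $\Delta$, and the diameter is $D$. Let $B_r(v)=\{s:d(s,v)\le r\}$ and $\sigma_{vv}=1$. Let $F(R)$ be the fraction of the $N^2$ pairs that are at distance at least $R$.

The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on fixed parameters, never on $N$, $c$ or the network. We take $N$ large. Stability is preserved when $c$ increases, so in proving upper bounds we assume $c\ge1$.

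**Definition 1.** Given a missing link $vu$, a pair $(s,t)$ with $s\ne v$ is *served* if
$$\ell:=d(s,v)+1+d(u,t)\le d(s,t).$$
It is a *shortcut* if the inequality is strict, and a *tie* otherwise.

The first lemma makes quantitative the monotonicity observed in [4, Lemma 0] and [8].

**Lemma 1.** *The gain $g(v,u)$ is a sum of terms in $[0,1)$, one for each served pair. A shortcut contributes*
$$f(\ell)-f(d(s,t))\,\sigma_{st}(v)/\sigma_{st}\ \ge\ f(\ell)-f(d(s,t)).$$
*A tie contributes*
$$f(\ell)\,\frac{\sigma_{sv}\sigma_{ut}}{\sigma_{st}+\sigma_{sv}\sigma_{ut}}\Big(1-\frac{\sigma_{st}(v)}{\sigma_{st}}\Big).$$

**Proof.** The inequality in Definition 1 cannot hold for both $(s,t)$ and $(t,s)$, since adding the two contradicts the triangle inequality. For a served pair, the new shortest paths consist of an old shortest $s$–$v$ path, the new link, and an old shortest $u$–$t$ path. There are $\sigma_{sv}\sigma_{ut}$ of them, and all pass through $v$. They replace the old shortest paths in a shortcut and join them in a tie. Subtracting the old term of $WBC(v)$ gives the formulas. No other term changes. ∎

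We often use the following remark. Let $v,u$ be arbitrary nodes. If the inequality of Definition 1 is strict, or holds with $v$ on no shortest $s$–$t$ path, then $v$ and $u$ are automatically distinct and nonadjacent.

**Lemma 2.** *Let $r,r'\ge0$ in a unilaterally stable network, or $r,r'\ge1$ in a consent stable one. Let $R\ge r+r'+2$ and $\delta=f(r+r'+1)-f(R)$. For any $v,u$, at most $4c/\delta$ pairs in $B_r(v)\times B_{r'}(u)$ are at distance at least $R$.*

*Consequently, for fixed $r\ge1$, all balls of radius $r$ have size $O(c)$ if the network is unilaterally stable with $D>2r+2$, or consent stable with $D>2r+4$.*

**Proof.** By Lemma 1, such a pair $(s,t)$ gives at least $\delta$ to $v$ if $s\ne v$, and at least $\delta$ to $u$ if $t\ne u$. Under unilateral stability there are thus at most $2c/\delta+1\le4c/\delta$ pairs.

Under consent stability there are at most $c/\delta$ pairs once both balls have their centers removed. A ball of radius $r\ge1$ is covered by two such punctured balls, centered at its center and at a neighbor. This gives $4c/\delta$.

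For the last statement take $d(x,y)=D$, and $r'=0$ or $r'=1$ respectively. Every node is at distance at least $r+r'+2$ from $x$ or from $y$. Apply the bound with $u=x$ and with $u=y$. ∎

**Definition 2.** For a given $\eta\in(0,1)$, the *effective volume* at radius $r$ is
$$m_r=\min_{T\subseteq V,\ |T|\ge\eta N}\ \max_{v\in V}|B_r(v)\cap T| .$$
It is nondecreasing in $r$ and lies between $1$ and $N$.

**Lemma 3.** *Let $h$ and $k<k'$ be positive integers, and suppose a stable network has $F(kh)\ge\theta>0$ and $F(k'h)=0$. There are an integer $L\in[k,k')$ with $Lh\le D$, and an $\eta$ bounded below in terms of $\theta$ and $k'$, such that:*

*(i) if $|S|,|T|\ge\eta N$, at least $\eta^2N^2/2$ pairs of $S\times T$ have distance less than $(L+1)h$;*

*(ii) $m_rm_{r'}\le2c/(\eta\delta)$ for all $r,r',\delta$ as in Lemma 2 with $R=Lh$.*

**Proof.** Put $\theta_k=\theta$ and $\theta_{i+1}=\theta_i^2/32$. Take the largest $L$ with $F(Lh)\ge\theta_L$, and set $\eta=\theta_L/4$. Then $F((L+1)h)<\eta^2/2$, which gives (i).

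As long as $\eta N$ nodes are uncovered, some ball of radius $r$ covers at least $m_r$ of them. Hence at most $N/m_r$ such balls cover all but $\eta N$ nodes, and likewise for $r'$. Of the at least $4\eta N^2$ pairs at distance $\ge Lh$, at least $2\eta N^2$ lie in a product of two chosen balls. Lemma 2 gives $2\eta N^2\le(N/m_r)(N/m_{r'})\,4c/\delta$. ∎

### The diameter is bounded

The next proof is a ball-growing argument in the spirit of [12].

**Lemma 4.** *Fix $\alpha,\varepsilon>0$. If $1\le c\le N^{\min(1,2-\alpha)-\varepsilon}$, every consent stable network has $D\lesssim1$.*

**Proof.** Let $\omega=\alpha\min(1,N^{1-\alpha})$. Comparing derivatives gives
$$f(\ell)-f(R)\ge\omega(1/\ell-1/R)\qquad(1\le\ell<R\le N).$$
Put $c^*=c/\omega\lesssim N^{1-\varepsilon}$, $n=\lceil1/\varepsilon\rceil$ and $k=5n+4$. Suppose $D\ge20k$. Let $h=\lfloor D/(20k)\rfloor$ and $\rho=kh$, so that $20\rho\le D<40\rho$.

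Given $v$, choose $u$ with $d(v,u)\ge10\rho$. All pairs of $B_\rho(v)\times B_\rho(u)$ are at distance at least $8\rho$, and $|B_\rho(u)|\ge\rho$. Lemma 2 applies with $\delta\ge\omega/(5\rho)$ and gives $|B_\rho(v)|\le20c^*=o(N)$. Thus $F(kh)\ge1/2$, and we apply Lemma 3 with $k'=40k$.

Let $1\le r\le L-3$ and $r'=L-2-r$. For the radii $rh,r'h$ we have $\delta\ge\omega/(L^2h)$, so
$$m_{rh}\,m_{r'h}\lesssim c^*h .$$

Let $S,T$ attain the minima defining $m_{(r+5)h}$ and $m_{r'h}$. If $(s,t)\in S\times T$ has distance below $(L+1)h$, some node $w_0$ is within $(r+4)h$ of $s$ and within $(r'-1)h$ of $t$. Each of the at least $h$ nodes $w\in B_h(w_0)$ is then within $(r+5)h$ of $s$ and within $r'h$ of $t$. Counting triples $(s,w,t)$ with Lemma 3(i) gives
$$m_{(r+5)h}\,m_{r'h}\gtrsim Nh .$$

Hence $m_{(r+5)h}\gtrsim N^\varepsilon m_{rh}$. Using $r=1,6,\dots,5n+1$ yields $N\gtrsim N^{\varepsilon(n+1)}\ge N^{1+\varepsilon}$, a contradiction. ∎

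For the rest of Sections I and II we assume the hypothesis of Lemma 4, so $D\lesssim1$ and $c=o(N)$. Whenever $F(k)\ge\theta$ for a fixed $\theta>0$, Lemma 3 with $h=1$ and $k'=D+1$ supplies $L\ge k$ and $\eta\gtrsim1$. We call $L$ a *top distance*. It satisfies

$$m_rm_{r'}\lesssim c\qquad(r+r'\le L-2),\tag{1}$$

$$m_am_b\gtrsim N\qquad(a+b=L).\tag{2}$$

Under consent stability, (1) requires $r,r'\ge1$. Inequality (2) follows from Lemma 3(i), because every pair at distance at most $a+b$ lies in $B_a(w)\times B_b(w)$ for some $w$.

### The profit from ties

**Lemma 5.** *Let $L$ be a top distance and $a+b=L+1$. Then*
$$m_am_b\gtrsim N^2/c\tag{3}$$
*if the network is unilaterally stable and $a,b\ge1$. The same holds if it is consent stable, $a,b\ge2$, and $m_a,m_b=o(N)$.*

**Proof.** Let $S$ attain $m_a$ and $T$ attain $m_b$. By Lemma 3(i), there is a set $P\subseteq S\times T$ of $\gamma N^2$ pairs at one common distance $\ell\le L$, with $\gamma\gtrsim1$.

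Suppose first that $m_b\le\gamma N/8$. Then $\ell>b$, since otherwise $|P|\le Nm_b$. Put $i=\ell-b$, so that $1\le i\le a-1$. For $(s,t)\in P$ define
$$A_{st}=\{v:d(s,v)=i,\ d(v,t)=b\},\qquad A'_{st}=\{u:d(s,u)=i+1,\ d(u,t)=b-1\},$$
$$w_{st}=\sum_{v\in A_{st}}\sigma_{sv},\qquad w'_{st}=\sum_{u\in A'_{st}}\sigma_{ut}.$$
Every shortest $s$–$t$ path uses one link from $A_{st}$ to $A'_{st}$, so $\sigma_{st}\le w_{st}w'_{st}$. Set
$$\varphi_s(y)=\sum_{v:\,d(s,v)=i}\min(1,\sigma_{sv}/y),\qquad \psi_t(y)=\sum_{u:\,d(u,t)=b-1}\min(1,\sigma_{ut}/y).$$

Fix $s$. If $w_{st}\ge y$, the nodes of $A_{st}$ contribute at least $1$ to $\varphi_s(y)$. Each node lies in $A_{st}$ for at most $m_b$ values of $t$. So at most $m_b\varphi_s(y)$ partners $t$ have $w_{st}\ge y$. If the partners of $s$ are ranked by decreasing $w_{st}$, the $n$th therefore has $\varphi_s(w_{st})\ge n/m_b$. The same reasoning applies to $\psi_t$, with $m_a$ in place of $m_b$. Discarding the first $\lfloor\gamma N/4\rfloor$ pairs of every ranking leaves at least $\gamma N^2/2$ pairs with
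$$\varphi_s(w_{st})\ge\frac{\gamma N}{4m_b},\qquad\psi_t(w'_{st})\ge\frac{\gamma N}{4m_a}.$$

Take such a pair. The nodes of $A_{st}$ contribute exactly $1$ to $\varphi_s(w_{st})$, so the other nodes $v$ contribute at least $\gamma N/(8m_b)$. These $v$ lie on no shortest $s$–$t$ path. For each of them and each $u$ with $d(u,t)=b-1$, the link $vu$ is missing, and the tie $(s,t)$ adds to $g(v,u)$ at least
$$\tfrac12f(\ell)\,\min(1,\sigma_{sv}/w_{st})\,\min(1,\sigma_{ut}/w'_{st}).$$
Sum over $s,t,v,u$. Under unilateral stability the terms belonging to one $(v,u)$ total at most $c$. Hence $N^2c\gtrsim N^2(N/m_a)(N/m_b)$, which is (3).

Under consent stability both $m_a$ and $m_b$ are at most $\gamma N/8$ by hypothesis. We may then also restrict to $u\notin A'_{st}$, losing a factor of at most two. Since $b\ge2$, we have $u\ne t$. Each term now benefits both endpoints, so the terms belonging to one $(v,u)$ again total at most $c$, and (3) follows.

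In the unilateral case we have shown that either (3) holds or $m_b\gtrsim N$. For $b=1$, both alternatives give
$$m_1\gtrsim N/c.\tag{4}$$
For any $b$, the alternative $m_b\gtrsim N$ then implies (3), because $m_a\ge m_1$. ∎

**Proof of Theorem 2(a,c).** Put $\lambda=N/c$. Dividing (3) by (1), with $b=r'=L-2-r$, gives
$$m_{r+3}\gtrsim\lambda^2m_r\qquad(0\le r\le L-3).\tag{5}$$
Note that $\lambda^{2j}\lesssim c$ is equivalent to $c\gtrsim c_j$.

Suppose a top distance satisfies $L\ge3j+1$. By (4) and (5), $m_{3j-2}\gtrsim\lambda^{2j-1}$. By (1), $\lambda^{2j}\lesssim m_1m_{3j-2}\lesssim c$. So for every fixed $\theta>0$, the inequality $F(3j+1)\ge\theta$ forces $c\gtrsim c_j$. This proves the statement about typical distances.

Suppose $D>6j$. By Lemma 2, all balls of radius $3j-1$ have size $O(c)$. Thus $F(3j)\ge1/2$, and there is a top distance $L\ge3j$. The case $L>3j$ was just treated. If $L=3j$, then (3) and $m_{3j-1}\lesssim c$ give $m_2\gtrsim\lambda^2$. By (5), $\lambda^{2j}\lesssim m_{3j-1}\lesssim c$. In both cases $c\gtrsim c_j$, which proves (a).

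If $D>4$, Lemma 2 gives $m_1\le\Delta+1\lesssim c$ and $F(2)\ge1/2$. Then (4) gives $c\gtrsim\sqrt N$, which proves (c). ∎

## II. The case of mutual consent

Throughout this section the network is consent stable.

### Typical distances

**Lemma 6.** *Let $L$ be a top distance. If $L\ge6$, then $c\gtrsim\sqrt N$. If $L\ge3j+4$ with $j\ge1$, then $c\gtrsim c_j$.*

**Proof.** By (1), $m_r\lesssim c=o(N)$ for all $r\le L-3$. If $L\ge6$, (2) gives $N\lesssim m_3m_{L-3}\lesssim c^2$.

For $1\le r\le L-6$, Lemma 5 applies with $a=r+3$ and $b=L-2-r$. Together with (1) it gives $m_{r+3}\gtrsim(N/c)^2m_r$. If $L\ge3j+4$, starting from $m_1\ge1$ we obtain $(N/c)^{2j}\lesssim m_{3j+1}\lesssim c$. ∎

### Networks without hubs

In the next two lemmas, $c=N^{1/2-\varepsilon}$ with $0<\varepsilon<1/2$, and $\Delta\lesssim c$.

**Lemma 7.** *Let $i\in\{1,2\}$, and suppose $|B_{i+1}(v)\cap T|\lesssim c^2$ for every $v$. Then only $o(N^2)$ pairs of $T\times T$ are at distance $2i+1$.*

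**Proof.** Suppose there are $\gtrsim N^2$ such pairs. Let $\Lambda=1+\log_2N$. For a power of two $a\le N$, put
$$R_a(s)=\{v:d(s,v)=i,\ a\le\sigma_{sv}<2a\}.$$
Classify the shortest paths of each pair by their middle link. By the pigeonhole principle there are $a,b$ and a set $P$ of $\gtrsim N^2/\Lambda^2$ of our pairs such that
$$\sigma_{st}\le4\Lambda^2ab\,e_{st}\qquad((s,t)\in P),$$
where $e_{st}\ge1$ counts the adjacent pairs in $R_a(s)\times R_b(t)$.

We choose weights as one chooses a log-optimal portfolio [14]. Let the probability distribution $p$ on $V$ maximize $\sum_s\log p(R_a(s))$, the sum being over all $s$ with $R_a(s)\ne\emptyset$. Write $p_s=p(R_a(s))>0$. Differentiating toward the point mass at $v$ gives
$$\sum_{s:\,v\in R_a(s)}1/p_s\le N\qquad\text{for every }v.$$
Define $p'$ and $p'_t$ in the same way from $R_b$. Summing over adjacent pairs $(v,u)$ gives
$$\sum_{(s,t)\in P}\frac{e_{st}}{p_sp'_t}\le2|E|N^2.\tag{6}$$

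Put $X_{st}=R_a(s)\setminus B_{i+1}(t)$ and $Y_{st}=R_b(t)\setminus B_{i+1}(s)$. For fixed $s$, the hypothesis gives $\sum_{t\in T}p(R_a(s)\cap B_{i+1}(t))\lesssim c^2p_s$. So $p(X_{st})<p_s/2$ for only $O(c^2)$ values of $t$, and symmetrically for $Y_{st}$. Removing these $O(Nc^2)$ pairs leaves a set $P'$ of $\gtrsim N^2/\Lambda^2$ pairs.

Let $(s,t)\in P'$, $v\in X_{st}$ and $u\in Y_{st}$. Neither $v$ nor $u$ lies on a shortest $s$–$t$ path. The link $vu$ is therefore missing, and the tie $(s,t)$ gives each endpoint $\gtrsim1/(\Lambda^2e_{st})$. For each $(v,u)$ these common gains total at most $c$. Average with weights $p(v)p'(u)$, and apply Cauchy–Schwarz and (6):
$$c\ \gtrsim\ \frac1{\Lambda^2}\sum_{P'}\frac{p_sp'_t}{e_{st}}\ \ge\ \frac{|P'|^2}{2\Lambda^2|E|N^2}\ \gtrsim\ \frac{N}{\Lambda^6\Delta}.$$
This contradicts $c\Delta\lesssim N^{1-2\varepsilon}$. ∎

At distance four, the two endpoints of a link may have to profit from different pairs. This requires a separate argument.

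**Lemma 8.** *Suppose $|B_1(v)\cap T|\lesssim\sqrt c$ for every $v$. Then only $o(N^2)$ pairs of $T\times T$ are at distance four.*

**Proof.** Suppose there are $\gtrsim N^2$ such pairs. For $s\in T$ and $v\in V$, let $x_{sv}=\sigma_{sv}$ if $d(s,v)=2$, and $x_{sv}=0$ otherwise. Both the column sum $\sum_sx_{sv}$ and $|B_2(v)\cap T|$ are $O(c^{3/2})$.

*Step 1: removing concentrated entries.* A *$k$-pruning* is a matrix $y$ obtained from $x$ by setting at most $k$ entries of each column to zero. Put $w_s=1+\sum_vy_{sv}\le1+\Delta^2\le N$. Let $\Psi(k)$ be the minimum of $\sum_s\log w_s$ over all $k$-prunings. It is nonincreasing and lies in $[0,N\log N]$.

Let $K=\lceil cN^{\varepsilon/3}\rceil$ and $J=\lceil N^{\varepsilon/3}\rceil$. Some $k\in\{0,K,\dots,(J-1)K\}$ satisfies $\Psi(k)-\Psi(k+K)\le N^{1-\varepsilon/3}\log N$. Note that $k\lesssim N^{1/2-\varepsilon/3}$. Fix an optimal $k$-pruning, and call $z_{sv}=y_{sv}/w_s$ the *mass* of an entry. Every row has mass below $1$.

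Deleting further entries lowers $\sum_s\log w_s$ by at least their total mass, since $\log(1-z)\le-z$. Therefore
$$\text{a set with at most $K$ entries per column has mass at most }N^{1-\varepsilon/3}\log N.\tag{7}$$

*Step 2: finding many comparable nodes.* Every pair $(s,t)$ at distance four has a midpoint $v$. At most $Nk^2=o(N^2)$ pairs have a midpoint for which both $x_{sv}$ and $x_{tv}$ were deleted. By symmetry, $\gtrsim N^2$ pairs have a midpoint with $y_{sv}>0$. So there is a set $T'$ of $\gtrsim N$ nodes $s$, each with $\gtrsim N$ such partners $t$. One midpoint accounts for $O(c^{3/2})$ partners. Hence each $s\in T'$ has $w_s\gtrsim N/c^{3/2}$ and row mass at least $1/2$.

Put $p_v=\sum_{s\in T'}z_{sv}\lesssim c^3/N$. Columns with $p_v<|T'|/(4N)$ carry at most half of $\sum_vp_v$. The other values of $p_v$ fall into $O(\log N)$ dyadic ranges. So there is a set $U$ on which $p_v$ varies by a factor of at most two, with
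$$Z:=\sum_{v\in U}p_v\gtrsim\frac N{\log N},\qquad |U|\gtrsim\frac{N^2}{c^3\log N}\gg\Delta .$$

*Step 3: a random proposal.* Choose $(s,v)\in T'\times U$ with probability $z_{sv}/Z$. Independently, choose $u\in U$ with probability $p_u/Z\le2/|U|$. Each value of $s$ has probability at most $1/Z$.

Say that $v$ *refuses* $u$ if $vu$ is missing and $g(v,u)\le c$. The nodes $v,u$ are independent and identically distributed. They are equal or adjacent with probability at most $2(\Delta+1)/|U|=o(1)$. Consent stability therefore gives
$$\Pr(v\text{ refuses }u)\ge\tfrac12-o(1).\tag{8}$$

Let $\tau=\Delta\log N/|U|$. Call $s$ *good for $u$* if

1. $d(s,u)\ge3$;
2. $y_{sv'}=x_{sv'}$ for every neighbor $v'$ of $u$;
3. $\sum_{v'\sim u}z_{sv'}\le\tau$.

For fixed $u$, one of the first two conditions fails for only $O(c^{3/2}+\Delta k)=o(Z)$ nodes $s$. For fixed $s$, the sum in the third has expectation at most $2\Delta/|U|$, so that condition fails with probability at most $2/\log N$. Thus $s$ is good for $u$ with probability $1-o(1)$.

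*Step 4: refusals are rare.* Suppose $s$ is good for $u$, the link $vu$ is missing, and $z_{sv}>0$. Then $d(s,v)=2$ and the pair $(s,u)$ is served. If it is a shortcut, it gives $v$ at least $f(3)-f(4)$. If it is a tie, then $v$ lies on no shortest $s$–$u$ path, and
$$\sigma_{sv}=z_{sv}w_s,\qquad\sigma_{su}=\sum_{v'\sim u}x_{sv'}\le\tau w_s .$$
In both cases its contribution is $\gtrsim\min(1,z_{sv}/\tau)$.

Fix $u$. Every $v$ that refuses $u$ thus satisfies
$$\sum_{s\text{ good for }u}\min(1,z_{sv}/\tau)\lesssim c .$$
In each such column, the good entries with $z_{sv}\ge\tau$ number $O(c)\le K$. By (7), their total mass over all refusing $v$ is $o(Z)$. The remaining good entries have mass $O(c\tau)$ per column, hence total mass $O(c\tau|U|)=O(c^2\log N)=o(Z)$.

So the probability that $v$ refuses $u$ and $s$ is good for $u$ is $o(1)$. Since $s$ is good with probability $1-o(1)$, this contradicts (8). ∎

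**Proof of the upper bound in Theorem 1(a).** We may take $\varepsilon<1/2$ and raise $c$ to $N^{1/2-\varepsilon}$. Suppose $D>6$. Lemma 2 gives $\Delta\lesssim c$, so balls of radius two have size $O(c^2)=o(N)$. Hence $F(3)\ge1/2$, and there is a top distance $L\ge3$. Lemma 6 gives $L\le5$.

In each case we find a set $T$, with $|T|\ge\eta N$, in which only $o(N^2)$ pairs are within distance $L$. This contradicts Lemma 3(i).

- *$L=3$.* Take $T=V$. Only $O(Nc^2)$ pairs are within distance two, and Lemma 7 with $i=1$ handles distance three.
- *$L=4$.* By (1), $m_1\lesssim\sqrt c$. Let $T$ attain $m_1$. Its pairs within distance three number at most $\sum_v|B_1(v)\cap T|\,|B_2(v)\cap T|\lesssim Nc^2$. Lemma 8 handles distance four.
- *$L=5$.* By (1), $m_2\lesssim c$. Let $T$ attain $m_2$. Its pairs within distance four number at most $Nm_2^2\lesssim Nc^2$. Also $|B_3(v)\cap T|\le\Delta m_2\lesssim c^2$, so Lemma 7 with $i=2$ handles distance five. ∎

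## III. The extremal networks

### A network of diameter six

**Lemma 9.** *For $N\ge7$ and $c\ge21$, there is a consent stable network of diameter six.*

**Proof.** Join each of $N-6$ middle nodes to two nodes $x,y$, and attach paths $xx'x''$ and $yy'y''$. The diameter is $d(x'',y'')=6$. Give $x,y$ level 1, give $x'',y''$ level 3, and give all other nodes level 2. The level of a node is its distance from any middle node other than itself.

Name the ends of a missing link so that $v$ has level at least that of $u$. Let $a\ne u,v$ be a middle node. No pair $(a,t)$ is served, since that would require $d(a,v)+1\le d(a,u)$. If $(s,a)$ is served, then
$$3\le d(s,v)+1+d(u,a)\le d(s,a)\le3.$$
So the pair is a tie and $s$ is a leaf attached to $v$. It contributes zero, because $v$ already lies on all its paths.

Only pairs among $x,x',x'',y,y',y'',u$ remain. Hence $g(v,u)<\binom72=21$. ∎

### A graph of prefixes and suffixes

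The following graph combines Hamming links with de Bruijn-type overlap links.

**Lemma 10.** *For fixed $k\ge2$ and large $q$, there is a connected graph $H_{k,q}$ with $(1+o(1))q^k$ nodes, maximum degree $O(q)$ and diameter at least $2k-1$, in which only $O(q^{k-2})$ pairs are at distance greater than $k$. All but a fraction $o(1)$ of its pairs are at distance exactly $k$.*

**Proof.** Use an alphabet of size $q$. For $0\le r\le k$, a *prefix* of length $r$ assigns letters to positions $1,\dots,r$, and a *suffix* of length $r$ assigns letters to positions $k-r+1,\dots,k$. These are the nodes. A full word is both a prefix and a suffix, while the empty prefix and the empty suffix are distinct. Join

- two words on the same positions that differ in one letter;
- a prefix or suffix and each of its one-letter extensions;
- a prefix and a suffix, both of length $k-1$, that agree on their common positions.

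The order and degree are as stated.

Two prefixes are within distance $k$: shorten the longer one, then correct letters. The same holds for two suffixes. From a prefix of length $r<k$ to a suffix of length $r'<k$, correct the common positions, extend to length $k-1$, cross a link of the third kind, and shorten. This takes at most
$$2k-1-r-r'+\max(0,r+r'-k)$$
steps. That exceeds $k$ only if $r+r'\le k-2$, which accounts for $O(q^{k-2})$ pairs.

For $r<k$, give height $r$ to prefixes of length $r$ and height $2k-1-r$ to suffixes of length $r$. Give full words height $k$. A link changes the height by at most one, so the two empty words are at distance at least $2k-1$. Finally, balls of radius $k-1$ have only $O(q^{k-1})$ nodes, which gives the last assertion. ∎

### Cliques and pendant trees

**Lemma 11.** *For fixed $k\ge2$ there is $C$ such that, for large $N$ and $c\ge CN^{1-3/(2k+1)}$, some unilaterally stable network has diameter at least $2k-1$ and all but $o(N^2)$ pairs at distance $k$.*

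**Proof.** Let $q=\lfloor N^{2/(2k+1)}\rfloor$ and $W=\lfloor N/|H_{k,q}|\rfloor=(1+o(1))\sqrt q$. Replace the nodes of $H_{k,q}$ by cliques of size $W$ or $W+1$, with $N$ nodes in total. Replace its links by complete bipartite graphs. Distances between different cliques are unchanged, which gives the claims on distances.

Balls of fixed radius $r$ have $O(Wq^r)$ nodes, and degrees are $O(Wq)$. A pair at distance $k$ has at least $W^{k-1}$ shortest paths.

Consider the pairs served by a missing link $vu$. Those with $d(s,t)>k$ number $O(W^2q^{k-2})$. So do those with $d(s,v)+d(u,t)\le k-2$. All others are ties at distance $k$. By Lemma 1, these contribute at most
$$W^{-(k-1)}\sum_{d(s,v)+d(u,t)=k-1}\sigma_{sv}\sigma_{ut}\ \le\ \frac{k\Delta^{k-1}}{W^{k-1}}\ \lesssim\ q^{k-1}.$$
Since $W^2\lesssim q$, we obtain $g(v,u)\lesssim q^{k-1}\le N^{1-3/(2k+1)}$. ∎

**Lemma 12.** *For fixed $k,n\ge1$ there is $C$ such that, for large $N$ and $c\ge CN^{1-1/k}$, some consent stable network has diameter at least $2k+3$ and mean distance at least $(k+4)\big(\tfrac n{n+2}\big)^2-o(1)$.*

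**Proof.** Let $H_{1,q}$ be the complete graph on $q$ nodes. Choose the largest $q$ with $(n+2)|H_{k,q}|\le N$. Give each node of $H_{k,q}$, called a *root*, one new neighbor. Give that neighbor $n$ or $n+1$ leaves, so that there are $N$ nodes in total. Leaves with different roots are four steps farther apart than their roots. This gives the claims on distances.

Let $h(s)\in\{0,1,2\}$ be the distance from $s$ to its root. Name the ends of a missing link so that $h(v)\ge h(u)$. Only $O(q^{k-1})$ pairs have roots more than $k$ apart. Consider any other served pair $(s,t)$ with a positive contribution to $g(v,u)$. Let $r$ be the distance between the roots of $s$ and $v$, and $r'$ the distance between the roots of $t$ and $u$. We claim that $r+r'\le k-1$.

Put $\xi=d(s,v)-r-h(s)$ and $\xi'=d(u,t)-r'-h(t)$. Since $d(s,t)\le k+h(s)+h(t)$,
$$r+r'+\xi+\xi'\le k-1,$$
with strict inequality for a shortcut.

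- If $r\ge1$, then $\xi=h(v)$ and $\xi'\ge-h(u)$, and the claim follows.
- If $r=r'=0$, there is nothing to prove.
- If $r=0<r'$, then $\xi'\ge0$. Also $\xi\ge0$, unless $s$ is a leaf attached to $v$, in which case $\xi=-1$. In that case a tie contributes zero, so the pair is a shortcut, and the strict inequality proves the claim.

Only $O(q^{k-1})$ pairs have $r+r'\le k-1$. Thus $g(v,u)\lesssim q^{k-1}\lesssim N^{1-1/k}$. ∎

### Completion of the proofs

**Proof of Theorem 1.** Part (a) follows from Section II, Lemma 9, and Lemma 12 with $k=2$ and $n=1$.

For (b), Lemma 6 gives $F(6)=o(1)$ when $c\ll\sqrt N$, and $F(7)=o(1)$ when $c\ll N^{2/3}$, uniformly over consent stable networks. The diameter is bounded by Lemma 4, so the mean distance is at most $5+o(1)$ and $6+o(1)$ respectively. If $c\gg N^{1-1/k}$, Lemma 12 applies for every fixed $n$, so $\liminf\bar d_{\rm con}\ge k+4$. Take $k=1,2,3$. ∎

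**Proof of Theorem 2(b).** Apply Lemma 11 with $k=3j+1$. ∎

**Proof of Theorem 3.** Let $\beta<\min(1,2-\alpha)$, so that Lemma 4 applies, and put $\nu=1/(1-\beta)$. Take the least $j\ge1$ with $2j+1>\nu$. Then $c\ll c_j$, so Lemma 6 gives $F(3j+4)=o(1)$ in every consent stable network. Some ball of radius $3j+3$ therefore contains at least $N/2\gg c$ nodes. By Lemma 2, $D\le6j+10\le3\nu+13$.

If $3\nu\le5$, the lower bound is trivial. Otherwise take the largest $k\ge2$ with $2k+1<3\nu$. Lemma 11 gives $D_{\rm uni}\ge2k-1\ge3\nu-4$.

If $\beta\ge1$, Lemma 11 applies for every fixed $k$, so the diameters diverge. If $\beta>2-\alpha$, consider the cycle on $N$ nodes. For any missing link, at most $4\ell$ pairs have $d(s,v)+1+d(u,t)=\ell$. Hence
$$g(v,u)\le4\sum_{\ell\le N}\ell^{1-\alpha}\lesssim(1+N^{2-\alpha})\log N=o(N^\beta).$$
The cycle is therefore unilaterally stable, and its diameter is $\lfloor N/2\rfloor$. ∎
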